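\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ii}{\imath}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Low-Rank Property of Fourier Integral
  Operators with Analytic Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper revisits the low-rank theorem of Cand\`es, Demanet and Ying
  for kernels $e^{2\pi\ii N\Psi(x,p)}$, where $\Psi$ is real-analytic on
  $[0,1]^2\times[0,1]^2$. For $N$ large and $\eps$ small, with
  thresholds depending only on $\Psi$, the theorem gives an
  $\eps$-accurate separated approximation with $O(\log^4(1/\eps))$ terms
  on any pair of boxes whose sidelengths multiply to $1/N$.

  We give a short, self-contained proof that makes one truncation and
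  uses no complex analysis and no approximation theory. It rests on the
  fact that if the absolute values of the coefficients of a power series
  sum to $S$, then those of its exponential sum to at most $e^S$. The
  proof gives $O(\log^2(1/\eps))$ terms, the order obtained in later work
  by analytic continuation, and the companion theorem on Chebyshev
  interpolation follows without Lebesgue constants. When $N$ exceeds a
  suitable multiple of $\log(1/\eps)$, a change of scale lowers the rank
  to $O((\log(1/\eps)/\log\log(1/\eps))^2)$. This order is optimal for
  uniform approximation on the boxes when $\Psi(x,p)=x\cdot p$.
\end{abstract}

%----------------------------------------------------------
\section{Introduction}
\label{sec:intro}

This paper gives an elementary proof of the theorem behind the butterfly
algorithm of Cand\`es, Demanet and Ying \cite{cdy09}. Once its frequency
variable is written in scaled polar coordinates, a discrete Fourier
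integral operator with constant amplitude on an $N\times N$ grid takes
the form
\begin{equation}
  u(x)=\sum_{p\in P}e^{2\pi\ii N\Psi(x,p)}f(p),\qquad x\in X,
  \label{eq:fio}
\end{equation}
where $X$ and $P$ are sets of $N^2$ points in $[0,1]^2$ and
$\ii=\sqrt{-1}$. The algorithm, whose multilevel structure goes back to
Michielssen and Boag \cite{mb96}, replaces the kernel by a short sum of
products $\alpha(x)\beta(p)$ on each of many pairs of boxes.

By a {\em box} we mean an axis-parallel square in $[0,1]^2$. Let $A$ and
$B$ be boxes with centers $x_0,p_0$ and sidelengths $w(A),w(B)$, and
define the {\em residual phase}
\begin{equation}
  R^{AB}(x,p)=\Psi(x,p)-\Psi(x_0,p)-\Psi(x,p_0)+\Psi(x_0,p_0).
  \label{eq:RAB}
\end{equation}
The kernel in \eqref{eq:fio} is $e^{2\pi\ii NR^{AB}(x,p)}$ times a
unimodular function of $x$ and a unimodular function of $p$, so it
suffices to separate the variables in this residual kernel. The main
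theorem of \cite{cdy09}, Theorem 3.1 there, does so for real-analytic
$\Psi$ when $w(A)\,w(B)=1/N$, $N\ge N_0$ and $\eps\le\eps_0$. It reaches
accuracy $\eps$ with $O(\log^4(1/\eps))$ terms, and its factors on the
smaller box are monomials of degree $O(\log^2(1/\eps))$. Under the same
hypotheses we obtain $O(\log^2(1/\eps))$ terms and degree
$O(\log(1/\eps))$.

\subsection{General strategy}

Suppose that $B$ is the smaller box, and rescale it to $[-1/2,1/2]^2$.
Instead of measuring a function of the rescaled variable $y$ by its
maximum, we measure it by the sum of the absolute values of its Taylor
coefficients. The proof then has three steps.
\begin{enumerate}
\item {\em Expand.} By the mean value theorem, the coefficients of
  $2\pi\ii NR^{AB}$ have absolute sum at most a constant $S$.
\item {\em Exponentiate.} By the triangle inequality, those of
  $e^{2\pi\ii NR^{AB}}$ have absolute sum at most $e^S$.
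\item {\em Truncate.} Since $|y_1|,|y_2|\le1/2$, the terms of degree at
  least $n$ contribute at most $e^S2^{-n}$.
\end{enumerate}

\subsection{Related work}

The proof in \cite{cdy09} makes two approximations. It first replaces
the residual phase by a Taylor polynomial and carries the error through
the exponential. It then bounds this polynomial and truncates the
exponential series, using a lemma from \cite{cdy07}. The two degrees
multiply, which accounts for the fourth power of the logarithm. Li, Yang
and Ying \cite{lyy15} follow the same plan in Cartesian frequency
coordinates. Our first step is the mean value estimate of \cite{cdy09},
applied to every Taylor coefficient rather than to a remainder. A full
series for a residual phase also appears in \cite[Theorem 2]{cdy07},
where the exponential of each term is truncated separately.

A second approach passes through the complex domain. Demanet, Ferrara,
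Maxwell, Poulson and Ying \cite{dfmpy12} analyze the algorithm through
the exponential convergence of Chebyshev interpolation for analytic
functions; see also \cite{dy10}. B\"orm, B\"orst and Melenk \cite{bbm17}
refine that analysis. They factor the residual phase as
$(x-x_0)^{T}G(x,p)(p-p_0)$ with $G$ holomorphic, bound $G$ by Cauchy's
formula, and work with Bernstein ellipses and Lebesgue constants.
Exponential convergence in the degree gives rank $O(\log^2(1/\eps))$, so
we claim no novelty for that exponent. These two papers also control the
propagation of errors between levels, which is not part of the theorem
considered here. Webb \cite{webb25} gives a general theory of low-rank
approximation based on analytic continuation.

For a single pair of boxes, one could shorten the complex approach by
using polydiscs in place of ellipses. Starting from the derivative bounds
used in \cite{cdy09}, one would still need an estimate like our first
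step to construct and bound the continuation. One would then recover the
coefficients of the kernel by Cauchy's formula and sum the resulting
bounds. This passage from coefficients to function values and back is
what our argument removes.

The tools that remain are classical. The second step is an instance of
Cauchy's method of majorants, or equivalently of the fact that absolutely
convergent power series form a Banach algebra \cite{gr71}. For
interpolation we use the aliasing of cosines on a Chebyshev grid, as in
\cite[Chapter 4]{tref13}. Our contribution is to observe that these
facts are enough, and we prove what we use of them.

\subsection{Contents}

Section \ref{subsec:lrp} contains the whole proof of the main theorem,
and Section \ref{subsec:interp} deduces the interpolation theorem of
\cite{cdy09}. Section \ref{sec:sharp} is a complement on the best
possible rank for large $N$. Section \ref{sec:concl} closes with some
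remarks.

%----------------------------------------------------------
\section{Low-rank Approximations}
\label{sec:rank}

For a multi-index $j=(j_1,j_2)$, write $|j|=j_1+j_2$, $j!=j_1!\,j_2!$ and
$y^j=y_1^{j_1}y_2^{j_2}$. As in \cite{cdy09}, the phase $\Psi$ is
real-valued and {\em $(Q,R)$-analytic} for some $Q,R>0$, meaning that
\begin{equation}
  \left|\p_x^i\p_p^j\Psi(x,p)\right|\le Q\,i!\,j!\,R^{-|i|-|j|}
  \qquad\text{for all } x,p\in[0,1]^2\text{ and all } i,j.
  \label{eq:QR}
\end{equation}
Every real-analytic function on $[0,1]^2\times[0,1]^2$ satisfies such a
bound. We set
\[
\kappa=2\pi QR^{-2},\qquad N_0=4R^{-2},\qquad
\eps_0=\min(1/2,\,e^{-6\kappa}).
\]

\subsection{The low-rank property}
\label{subsec:lrp}

The following statement contains \cite[Theorem 3.1]{cdy09}.

\begin{theorem}
  \label{thm:main}
  Assume \eqref{eq:QR}. Let $N\ge N_0$ and $0<\eps\le\eps_0$, and put
  $n=\lceil2\log_2(1/\eps)\rceil$. For any boxes $A$ and $B$ with
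  $w(A)\,w(B)\le1/N$, there are functions $\alpha_t^{AB}$ and
  $\beta_t^{AB}$ such that
  \begin{equation}
    \left|e^{2\pi\ii NR^{AB}(x,p)}
      -\sum_{t=1}^{r_\eps}\alpha_t^{AB}(x)\beta_t^{AB}(p)\right|\le\eps,
    \qquad\forall x\in A,\ \forall p\in B,
    \label{eq:sep}
  \end{equation}
  where $r_\eps=n(n+1)/2$. In addition,
  \begin{itemize}
  \item if $w(B)\le1/\sqrt N$, one can take the $\beta_t^{AB}$ to be the
    monomials $(p-p_0)^k$ with $|k|<n$;
  \item if $w(A)\le1/\sqrt N$, one can take the $\alpha_t^{AB}$ to be the
    monomials $(x-x_0)^k$ with $|k|<n$.
  \end{itemize}
\end{theorem}

\begin{proof}
  At least one sidelength is at most $1/\sqrt N$. Since \eqref{eq:RAB}
  and \eqref{eq:QR} treat $x$ and $p$ alike, it suffices to consider the
  case $w:=w(B)\le1/\sqrt N$. Then $w\le R/2$. Fix $x\in A$, and for
  $p\in B$ write $y=(p-p_0)/w\in[-1/2,1/2]^2$.

  {\em Expand.} On $B$, the functions $\Psi(x,\cdot)$ and
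  $\Psi(x_0,\cdot)$ equal their Taylor series at $p_0$, because
  \eqref{eq:QR} bounds the Lagrange remainder of order $m$ by
  $(m+1)Q4^{-m}$. The residual phase is the difference of these two series
  without its constant term:
  \[
  2\pi\ii NR^{AB}(x,p)=\sum_{j\ne0}a_jy^j,\qquad
  a_j=2\pi\ii Nw^{|j|}\,
  \frac{\p_p^j\Psi(x,p_0)-\p_p^j\Psi(x_0,p_0)}{j!}.
  \]
  Each coordinate of $x-x_0$ has size at most $w(A)/2$, so the mean value
  theorem and \eqref{eq:QR} give
  \begin{equation}
    |a_j|\le2\pi Nw^{|j|}\,w(A)\,QR^{-1-|j|}
    =\kappa\,Nw(A)\,w\,(w/R)^{|j|-1}\le\kappa\,2^{1-|j|}.
    \label{eq:aj}
  \end{equation}
  As $\sum_{j\ne0}2^{-|j|}=2^2-1=3$, we have $\sum_{j\ne0}|a_j|\le6\kappa$.

  {\em Exponentiate.} Multiply out every power in the series
  $\sum_{m\ge0}\frac1{m!}(\sum_{j\ne0}a_jy^j)^m$. The result is a sum of
  multiples of monomials in $y$, and the absolute values of their
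  coefficients add up to
  $\sum_{m\ge0}\frac1{m!}(\sum_{j\ne0}|a_j|)^m\le e^{6\kappa}$. We may
  therefore collect equal monomials, and obtain
  \begin{equation}
    e^{2\pi\ii NR^{AB}(x,p)}=\sum_kc_k(x)\,y^k,\qquad
    \sum_k|c_k(x)|\le e^{6\kappa}.
    \label{eq:key}
  \end{equation}

  {\em Truncate.} Since $|y^k|\le2^{-|k|}$,
  \begin{equation}
    \Big|e^{2\pi\ii NR^{AB}(x,p)}-\sum_{|k|<n}c_k(x)\,y^k\Big|
    \le e^{6\kappa}\,2^{-n}\le\eps^{-1}\eps^2=\eps.
    \label{eq:tail}
  \end{equation}
  The sum has $n(n+1)/2$ terms, each the product of $w^{-|k|}c_k(x)$ and
  $(p-p_0)^k$.
\end{proof}

\paragraph{Remark.} When both sidelengths are at most $1/\sqrt N$, one may
want monomials in both variables at once. Expand $\Psi$ at $(x_0,p_0)$ in
the four variables $v=(x-x_0)/w(A)$ and $y$. Then $2\pi\ii NR^{AB}$
contains only the terms $v^iy^j$ with $i\ne0$ and $j\ne0$. By
\eqref{eq:QR} their coefficients have size at most
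$\kappa\,2^{1-|i|}2^{1-|j|}$, and these bounds sum to $36\kappa$.
Exponentiating as above and keeping the total degrees below
$\lceil7\log_2(1/\eps)\rceil$ leaves an error of at most
$e^{36\kappa}\eps^7\le\eps$. The approximation is a linear combination of
$O(\log^4(1/\eps))$ products $(x-x_0)^i(p-p_0)^j$.

\subsection{Interpolation costs only a factor of two}
\label{subsec:interp}

The algorithm of \cite{cdy09} interpolates the residual kernel rather
than expanding it. For $q\ge2$, its nodes in $[-1/2,1/2]$ are
\[
z_l=\tfrac12\cos\theta_l,\qquad\theta_l=\frac{l\pi}{q-1},\qquad
0\le l\le q-1.
\]
Let $\{p_t^B\}$ be the $q^2$ points $p_0+w(B)(z_{l_1},z_{l_2})$, and let
$\{L_t^B\}$ be the associated Lagrange basis of polynomials of degree less
than $q$ in each variable. Define $\{x_t^A\}$ and $\{L_t^A\}$ likewise.
The next statement contains \cite[Theorem 3.3]{cdy09}.

\begin{theorem}
  \label{thm:intp}
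  Under the hypotheses of Theorem \ref{thm:main}, take $q=n+1$. Then for
  all $x\in A$ and $p\in B$,
  \begin{align*}
    \Big|e^{2\pi\ii NR^{AB}(x,p)}
    -\sum_te^{2\pi\ii NR^{AB}(x,p_t^B)}L_t^B(p)\Big|&\le\eps
    \qquad\text{if }w(B)\le1/\sqrt N,\\
    \Big|e^{2\pi\ii NR^{AB}(x,p)}
    -\sum_tL_t^A(x)\,e^{2\pi\ii NR^{AB}(x_t^A,p)}\Big|&\le\eps
    \qquad\text{if }w(A)\le1/\sqrt N.
  \end{align*}
\end{theorem}

Because of \eqref{eq:key}, we only need to know how interpolation acts on
a monomial.

\begin{lemma}
  \label{lem:alias}
  For every integer $m\ge0$, the interpolant of $z^m$ at
  $z_0,\dots,z_{q-1}$ has modulus at most $2^{-m}$ on $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
  Put $2z=\cos\theta$. Then
  $(2z)^m=2^{-m}\sum_{h=0}^m\binom mh\cos((m-2h)\theta)$ is a convex
  combination of functions $\cos\nu\theta$ with $\nu$ an integer. The
  vector $(\cos\nu\theta_l)_l$ is even and $2(q-1)$-periodic in $\nu$, so
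  it equals $(\cos\nu'\theta_l)_l$ for some $0\le\nu'\le q-1$. Since
  $\cos\nu'\theta$ is a polynomial of degree $\nu'$ in $z$, it is the
  interpolant of $\cos\nu\theta$. Thus the interpolant of $(2z)^m$ is a
  convex combination of cosines, and has modulus at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intp}]
  By symmetry, suppose that $w(B)\le1/\sqrt N$. Let $\Pi$ denote
  interpolation at the points $p_t^B$. It uses finitely many function
  values, so it can be applied to \eqref{eq:key} term by term. For
  $|k|<q$ we have $\Pi y^k=y^k$. For every $k$, the function $\Pi y^k$ is
  a product of two one-dimensional interpolants, so
  $|\Pi y^k|\le2^{-|k|}$ by Lemma \ref{lem:alias}. The error is therefore
  at most
  \[
  \sum_{|k|\ge q}|c_k(x)|\,|y^k-\Pi y^k|\le2\,e^{6\kappa}\,2^{-q}
  =e^{6\kappa}\,2^{-n}\le\eps.\qedhere
  \]
\end{proof}

%----------------------------------------------------------
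\section{The Optimal Rank for Large $N$}
\label{sec:sharp}

For large $N$, the smaller box is much narrower than $R/2$, and the proof
above has room to spare. We use it by letting the scale of $y$ grow with
the degree, a standard device for entire functions. Convergence faster
than geometric is familiar for the Fourier kernel, whose butterfly
approximation is analyzed in \cite{km12}. Part (i) below applies to every
phase satisfying \eqref{eq:QR}, and part (ii) shows that its order cannot
be improved in this class. Logarithms in this section are natural.

\begin{theorem}
  \label{thm:sharp}
  Let $\lambda=\log(1/\eps)\ge e$.
  \begin{itemize}
  \item[(i)] Assume \eqref{eq:QR}, $\lambda\ge36\kappa^2$ and
    $N\ge N_0\lambda$. For boxes with $w(A)\,w(B)\le1/N$, the conclusions
    of Theorems \ref{thm:main} and \ref{thm:intp} hold with
    $n=\lceil4\lambda/\log\lambda\rceil$.
  \item[(ii)] Let $\Psi(x,p)=x\cdot p$ and $w(A)\,w(B)=1/N$. Any
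    approximation satisfying \eqref{eq:sep} on the whole of $A\times B$
    has $r_\eps\ge\lfloor\lambda/(6\log\lambda)\rfloor^2$ terms.
  \end{itemize}
\end{theorem}

\begin{proof}
  (i) Put $s=\sqrt\lambda$, so that $s\ge\max(1,6\kappa)$. Repeat the
  proof of Theorem \ref{thm:main} with $w=s\,w(B)$. We still have
  $w\le\sqrt{\lambda/N}\le R/2$. Now $Nw(A)\,w\le s$, so the final bounds
  in \eqref{eq:aj} and \eqref{eq:key} hold with $s\kappa$ in place of
  $\kappa$. In return, $|y^k|\le(2s)^{-|k|}$ on $B$. The error in
  \eqref{eq:tail} is then at most
  \[
  e^{6\kappa s}(2s)^{-n}\le e^{\lambda}\lambda^{-n/2}\le e^{-\lambda}=\eps.
  \]
  Lemma \ref{lem:alias} likewise gives $|\Pi y^k|\le(2s)^{-|k|}$, so the
  interpolation error is at most $2e^{6\kappa s}(2s)^{-n-1}\le\eps$.

  (ii) Let $m=\lfloor\lambda/(6\log\lambda)\rfloor$, which we may assume
  is positive. Since $2m\log(2m^2)\le6m\log\lambda\le\lambda$, we have
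  $\eps\le(2m^2)^{-2m}$. In the variables $v=(x-x_0)/w(A)$ and
  $y=(p-p_0)/w(B)$, the residual kernel is $e^{2\pi\ii v\cdot y}$. Sample
  both variables on $\frac1{2m}\{0,\dots,m-1\}^2$. This gives the matrix
  $V\otimes V$, where
  \[
  V=(\omega^{ab})_{0\le a,b<m},\qquad\omega=e^{2\pi\ii/(4m^2)}.
  \]
  We bound $V^{-1}$ in the manner of Gautschi \cite{gautschi62}. Its
  columns list the coefficients of the polynomials
  $\prod_{b\ne a}(z-\omega^b)/(\omega^a-\omega^b)$. The nodes $\omega^a$
  are at least $1/m^2$ apart, so each column has absolute sum at most
  $(2m^2)^{m-1}$. In the operator norm on $\ell^1$, it follows that
  $\|(V\otimes V)^{-1}\|\le(2m^2)^{2m-2}$. The sampled approximation has
  the form $V\otimes V+E$ with $\|E\|\le m^2\eps$, and hence
  $\|(V\otimes V)^{-1}E\|\le1/(4m^2)<1$. It is therefore an invertible
  $m^2\times m^2$ matrix. Its rank is at most $r_\eps$, so
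  $r_\eps\ge m^2$.
\end{proof}

%----------------------------------------------------------
\section{Conclusions and Discussions}
\label{sec:concl}

Both approximation theorems of \cite{cdy09} follow from the single
estimate \eqref{eq:key}: after rescaling the smaller box, the Taylor
coefficients of the residual kernel are absolutely summable, with a bound
independent of $N$ and of the boxes.

The dimension enters only through constants and the count of monomials.
On $[0,1]^d\times[0,1]^d$, the bound \eqref{eq:aj} gains a factor $d/2$,
and $\sum_{j\ne0}2^{-|j|}=2^d-1$. Theorems \ref{thm:main} and
\ref{thm:intp} then hold with $d(2^d-1)\kappa$ in place of $6\kappa$ in
the definition of $\eps_0$, and with $\binom{n+d-1}{d}$ and $(n+1)^d$
terms respectively.

Like the theorems of \cite{cdy09}, these results concern one pair of boxes
at a time. For the error accumulated over all levels of the algorithm, we
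refer to \cite{dfmpy12,bbm17}. It would be interesting to know whether
sums of coefficients also shorten that analysis.

{\small
\begin{thebibliography}{99}

\bibitem{bbm17}
S.~B\"orm, C.~B\"orst, and J.~M. Melenk.
An analysis of a butterfly algorithm.
{\em Comput. Math. Appl.}, 74(9):2125--2143, 2017. arXiv:1703.01941.

\bibitem{cdy07}
E.~Cand\`es, L.~Demanet, and L.~Ying.
Fast computation of Fourier integral operators.
{\em SIAM J. Sci. Comput.}, 29(6):2464--2493, 2007. arXiv:math/0610051.

\bibitem{cdy09}
E.~Cand\`es, L.~Demanet, and L.~Ying.
A fast butterfly algorithm for the computation of Fourier integral
operators.
{\em Multiscale Model. Simul.}, 7(4):1727--1750, 2009. arXiv:0809.0719.

\bibitem{dfmpy12}
L.~Demanet, M.~Ferrara, N.~Maxwell, J.~Poulson, and L.~Ying.
A butterfly algorithm for synthetic aperture radar imaging.
{\em SIAM J. Imaging Sci.}, 5(1):203--243, 2012.

\bibitem{dy10}
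L.~Demanet and L.~Ying.
On Chebyshev interpolation of analytic functions.
Technical note, March 2010.

\bibitem{gautschi62}
W.~Gautschi.
On inverses of Vandermonde and confluent Vandermonde matrices.
{\em Numer. Math.}, 4:117--123, 1962.

\bibitem{gr71}
H.~Grauert and R.~Remmert.
{\em Analytische Stellenalgebren}. Springer, 1971.

\bibitem{km12}
S.~Kunis and I.~Melzer.
A stable and accurate butterfly sparse Fourier transform.
{\em SIAM J. Numer. Anal.}, 50(3):1777--1800, 2012.

\bibitem{lyy15}
Y.~Li, H.~Yang, and L.~Ying.
A multiscale butterfly algorithm for multidimensional Fourier integral
operators.
{\em Multiscale Model. Simul.}, 13(2):614--631, 2015. arXiv:1411.7418.

\bibitem{mb96}
E.~Michielssen and A.~Boag.
A multilevel matrix decomposition algorithm for analyzing scattering from
large structures.
{\em IEEE Trans. Antennas Propag.}, 44(8):1086--1093, 1996.

\bibitem{tref13}
L.~N. Trefethen.
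{\em Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{webb25}
M.~Webb.
Low-rank approximation of analytic kernels. arXiv:2509.14017, 2025.

\end{thebibliography}
}

\end{document}
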